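\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\lmm}{\{\!|}
\newcommand{\rmm}{|\!\}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Desc}{\mathrm{Desc}}

\begin{document}
\title{Weisfeiler--Lehman in Real Time:\\ An Update-Time Dichotomy for Dynamic Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weisfeiler--Lehman in Real Time}
\institute{}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) with $L$ layers can separate the same nodes as $L$ rounds of the 1-Weisfeiler--Lehman (1-WL) test. However, in a dynamic graph a single event may change the embedding of every node. In this paper, we determine on which graph classes this expressive power is compatible with fast updates. On every nowhere dense class, including planar, minor-free and bounded-treewidth graphs of arbitrary degree, a randomized GNN that matches $L$ rounds of 1-WL can be maintained in amortized time $O(n^\varepsilon)$ per event, for all fixed $L$ and $\varepsilon>0$. On every other subgraph-closed class, the Strong Exponential Time Hypothesis excludes time $O(n^{1-\varepsilon})$ for some fixed $L$, and $L=3$ suffices on general graphs. The upper bound combines two results. First, on arbitrary graphs, 1-WL is matched by $O(\log n)$ independent heads, each of which stores only $O(L\log\log n)$ bits per node. Second, on nowhere dense classes, every fixed-depth GNN with $o(\log n)$-bit states can be maintained exactly and deterministically in time $O(n^\varepsilon)$. Under the same hypothesis, this bound on the state size is optimal already on stars.

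\keywords{Dynamic Graph Neural Network \and GNN Expressivity \and Weisfeiler--Lehman Test \and Incremental Inference \and Nowhere Dense Graphs}
\end{abstract}

\section{Introduction}

The distinguishing power of message-passing Graph Neural Networks (GNNs) is described by the 1-Weisfeiler--Lehman (1-WL) test: $L$ layers separate at most the nodes that $L$ rounds of the test separate, and suitable networks attain this bound \cite{morris,xu}. Randomized networks attain it with messages of $O(\log n)$ bits on $n$-node graphs \cite{aamand}. The correspondence carries over to dynamic graphs if the network is evaluated on every snapshot \cite{beddar}.

For graphs that arrive as a stream of events \cite{kazemi}, a full evaluation per event is too expensive. Event-based architectures therefore update only a few node memories \cite{rossi}, and incremental inference systems propagate changes through the affected neighborhood \cite{ripple}. Guarantees on the update time are known for approximating PageRank-type propagation, both linear \cite{zheng} and non-linear \cite{banihashem}. Further, there are fast dynamic algorithms for logical queries on graphs of bounded degree \cite{bks}, for counting fixed subgraphs in sparse graphs \cite{dt}, and for aggregate queries on sparse structures under weight updates \cite{torunczyk}.

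However, these results leave open whether full 1-WL expressivity is compatible with a small cost per event. Once there are nodes of high degree, the affected neighborhood can be the whole graph, and the 1-WL colors are not determined by any fixed set of subgraph counts. To our knowledge, for a general fixed depth, neither a sublinear upper bound on planar graphs nor a nearly linear lower bound on general graphs was known.

In this paper, we answer the question for all subgraph-closed graph classes, with lower bounds that rest on standard hardness hypotheses. The problem is defined in Sec.~\ref{sec:found}, and Sec.~\ref{sec:prelim} provides the combinatorial tools. In Sec.~\ref{sec:main}, we first show that the 1-WL test can be split into independent networks with polylogarithmically many states. Second, we show how to maintain any network with few states on a nowhere dense class. Then, we prove that all other classes require nearly linear time per operation, which yields the dichotomy in Thm.~\ref{thm:dichotomy}. Limitations are discussed in Sec.~\ref{sec:concl}.

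\medskip
\noindent\textbf{Notation}
\begin{center}\small
\begin{tabular}{|l|l|}
\hline
$[q]$ & the set $\{1,\dots,q\}$\\
$\lmm\cdot\rmm$ & multiset\\
$N(v)$, $N[v]$ & neighbors of $v$, and $N(v)\cup\{v\}$\\
\hline
$n$ & number of nodes\\
$\lambda$ & $\lceil\log_2(2n)\rceil$\\
$L$, $q$ & number of layers, number of states\\
\hline
\end{tabular}
\end{center}

\section{Foundations}\label{sec:found}

This section fixes the dynamic problem, the networks and the graph classes, and states the known results that we use. Graphs are finite, simple and undirected. Running times refer to a word RAM with words of $O(\log n)$ bits.

\begin{definition}[Dynamic Graph]
A \textbf{dynamic graph} has a set $V$ of $n$ nodes, each with an attribute $\alpha(v)$ of $O(\log n)$ bits, and initially no edges. An \textbf{event} inserts an edge, deletes an edge, or changes an attribute. The dynamic graph \textbf{lies in a class $\C$} if, ignoring attributes, the current graph belongs to $\C$ at all times.
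\end{definition}

A node that does not currently exist is modeled as an isolated node with a special attribute.

\begin{definition}[1-WL Colors]
For a node labeling $y$, the \textbf{1-WL colors} are
\[
c^0[y](v)=y(v),\qquad
c^{\ell+1}[y](v)=\bigl(c^\ell[y](v),\ \lmm c^\ell[y](x):x\in N(v)\rmm\bigr).
\]
We write $c^\ell$ for $c^\ell[\alpha]$.
\end{definition}

We use two standard properties of these colors on unattributed graphs, see \cite[Sec.~2.3]{kv}. First, $c^\ell(v)$ determines the rooted tree of non-backtracking walks of length at most $\ell$ from $v$. Second, two nodes in the same class of an \emph{equitable} partition have equal colors in all rounds. Here, a partition is equitable if nodes of the same class have equally many neighbors in each class.

\begin{definition}[Dynamic 1-WL Test]\label{def:problem}
An \textbf{operation} of the \textbf{dynamic $L$-round test} is an event or a query that asks whether $c^L(u)=c^L(v)$ in the current graph. An algorithm has \textbf{update time} $t(n)$ if, for some constant $C$, it processes every fixed sequence of $T$ operations online in time $O(n^C+T\,t(n))$ and answers each query correctly with probability at least $2/3$.
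\end{definition}

Any method that can report the embeddings of a GNN matching $L$ rounds of 1-WL solves this problem by comparing two embeddings. Embeddings are reported on demand, because one event may change all of them.

\begin{definition}[$q$-State GNN]\label{def:gnn}
A \textbf{$q$-state GNN} with $L$ layers consists of a map $f_0$ from attributes to $[q]$ and of maps $f_1,\dots,f_L$ that send a state and a multiset of states to a state in $[q]$. It computes
\[
h^0(v)=f_0(\alpha(v)),\qquad
h^{\ell+1}(v)=f_{\ell+1}\bigl(h^\ell(v),\ \lmm h^\ell(x):x\in N(v)\rmm\bigr).
\]
Its \textbf{readout} is the multiset $\lmm h^L(v):v\in V\rmm$. Multisets of states are stored as count vectors, and an evaluation of some $f_\ell$ counts as one step.
\end{definition}

This covers message-passing networks whose hidden vectors are quantized to $\log_2 q$ bits, with sum, mean, maximum, attention or any other permutation-invariant aggregation. The counts themselves are not truncated.

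\begin{definition}[Nowhere Dense Class \cite{nom11}]
A graph $H$ is an \textbf{$r$-shallow minor} of $G$ if it is a subgraph of a graph obtained from $G$ by contracting disjoint connected subgraphs of radius at most $r$. Let $\nabla_r(G)$ be the maximum of $|E(H)|/|V(H)|$ over these minors. A class $\C$ is \textbf{nowhere dense} if for every $r$ there is an $s$ such that $K_s$ is not an $r$-shallow minor of any graph in $\C$.
\end{definition}

Examples are planar graphs, graphs of bounded treewidth, graphs of bounded degree, and all classes that exclude a fixed minor or topological minor. The \emph{$\rho$-subdivision} of a graph replaces every edge by a path with $\rho$ inner nodes. We use the following results.

\begin{itemize}
\item[(F1)] If $\C$ is nowhere dense, then for all $r$ and $\delta>0$, the $n$-node graphs $G\in\C$ satisfy $\nabla_r(G)=O(n^\delta)$ \cite{nom11}.
\item[(F2)] For every $r$, there are an integer $r'$ and a polynomial $p$ with the following property \cite{nom08}. Let $H$ be the underlying graph of a digraph with out-degrees at most $d$. Obtain $H^+$ from $H$ by joining any two distinct nodes that are the ends of a directed path of length two or have a common in-neighbor. Then $\nabla_r(H^+)\le p(d,\nabla_{r'}(H))$.
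\item[(F3)] If $\C$ is closed under subgraphs and not nowhere dense, then for some $\rho\ge0$ it contains the $\rho$-subdivision of every graph \cite{nom11,dkt}.
\end{itemize}

Our main lower bound assumes the Strong Exponential Time Hypothesis (SETH) \cite{ip} for randomized algorithms. The Orthogonal Vectors problem asks whether two sets $A,B\subseteq\{0,1\}^d$ of size $M$ contain vectors $a\in A$ and $b\in B$ with $\langle a,b\rangle=0$.

\begin{itemize}
\item[(F4)] Under SETH, for every $\eta>0$ there is a $\gamma$ such that Orthogonal Vectors with $d=\lceil\gamma\log_2 M\rceil$ has no randomized algorithm with time $O(M^{2-\eta})$ \cite{williams}.
\end{itemize}

\section{Preliminaries}\label{section_preliminaries}\label{sec:prelim}

The upper bound needs two groups of tools. The first shows that a difference between two colors survives when the labels are merged into very few classes. The second controls the dependencies between node states in a sparse graph.

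\textbf{Merging labels} into polylogarithmically many classes creates many collisions, so a union bound over collisions is of no use. Instead, we count the single identifications that destroy a given difference.

\begin{definition}[Nest, Critical Pair]
A \textbf{nest} of height $0$ is a label. A nest of height $i+1$ is a pair $(A,\mathcal M)$ of a nest $A$ of height $i$ and a multiset $\mathcal M$ of at most $n$ nests of height $i$. A map on labels acts on a nest by replacing every label. For distinct nests $A,B$ of equal height, a pair $\{a,b\}$ of labels is \textbf{critical} if $A$ and $B$ become equal when $a$ and $b$ are identified.
\end{definition}

In particular, $c^i[y](v)$ is a nest of height $i$. The next proof uses a doubling argument on matchings, in the spirit of the lower bounds for two-query locally decodable codes \cite{gkst}.

\begin{lemma}[Few Critical Pairs]\label{lem:critical}
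Two distinct nests of height $i$ have at most $(2\lambda)^{2i}$ critical pairs.
\end{lemma}

\begin{proof}
View the critical pairs as the edges of a graph on the labels. A graph whose spanning forest has $r$ edges has at most $r^2$ edges. It therefore suffices to show that every forest $F$ of critical pairs has at most $r_i:=(2\lambda)^i$ edges. We use induction on $i$. Two distinct labels have exactly one critical pair.

Let $(A,\mathcal M)\ne(A',\mathcal M')$ have height $i+1$. If $A\ne A'$, every critical pair is also critical for $A,A'$, and the induction hypothesis applies. Otherwise $\mathcal M\ne\mathcal M'$. Suppose that $|F|\ge2\lambda r_i$.

Cancel the common elements of $\mathcal M$ and $\mathcal M'$, which does not change the critical pairs. Let $\Omega$ be the set of remaining occurrences in both multisets, so that $1\le|\Omega|\le2n$. For each $e\in F$, identifying the pair $e$ makes the two multisets equal. Hence there is a perfect matching $\mu_e$ on $\Omega$ such that $X$ and $\mu_e(X)$ are distinct nests that become equal when $e$ is identified.

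Draw $e_1,e_2,\dots$ independently and uniformly from $F$. Let $\Pi_j(X)$ be the set of occurrences that are equal to $X$ after identifying each of the pairs $e_1,\dots,e_j$. These sets partition $\Omega$ and grow with $j$. Put
\[
\Phi_j=\frac1{|\Omega|}\sum_{X\in\Omega}\log_2|\Pi_j(X)|\ \in[0,\lambda].
\]

Two fixed distinct nests of height $i$ become equal within $j$ steps with probability at most $jr_i/|F|$. Indeed, suppose that they are still distinct after some step. Contracting edges of a forest leaves a forest, so the edges of $F$ that have not been drawn form a forest on the merged labels. By induction, at most $r_i$ of them are critical for the two merged nests. Drawing an edge again changes nothing.

Now let $Y=\mu_{e_{j+1}}(X)$. Since $e_{j+1}$ is independent of $e_1,\dots,e_j$, the sets $\Pi_j(X)$ and $\Pi_j(Y)$ are different with probability at least $1-jr_i/|F|\ge1-j/(2\lambda)$. In that case, they are merged in step $j+1$. As $(x+y)^2\ge4xy$, the summands of $X$ and $Y$ then increase by at least $2$ in total. No summand decreases, and thus
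\[
\lambda\ \ge\ \mathbb E[\Phi_{2\lambda}-\Phi_0]\ \ge\ \sum_{j=0}^{2\lambda-1}\Bigl(1-\frac j{2\lambda}\Bigr)=\lambda+\frac12,
\]
a contradiction.\qed
\end{proof}

To exploit this bound, we use a hash function that can be generated by identifying one uniformly random pair of classes at a time. This process is Kingman's coalescent \cite{kingman}.

\begin{definition}[Interval Hash]
Let $Q=qn^2$. Cut the sequence $1,\dots,Q$ into $q$ intervals at a uniformly random set of $q-1$ of its $Q-1$ gaps. Independently, give every label an independent uniform position in $[Q]$. The \textbf{interval hash} $g$ maps a label to the index in $[q]$ of the interval that contains its position.
\end{definition}

\begin{lemma}[Survival under Hashing]\label{lem:hash}
Let $A\ne B$ be nests of height $i$ that together contain at most $2n$ distinct labels. Then $\Pr[g(A)=g(B)]\le4(2\lambda)^{2i}/q$.
\end{lemma}

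\begin{proof}
Let $P=(2\lambda)^{2i}$. Two of the labels share a position with probability at most $2n^2/Q=2/q$. Condition on distinct positions, and fill the other positions with dummy labels in random order. This gives a uniformly random arrangement of $Q$ labels. Generate the intervals by starting with singletons and closing the gaps in a uniformly random order until $q$ blocks remain.

Suppose that $j>q$ blocks remain, and condition on the sequence of unordered partitions of the labels so far. Permuting the $j$ blocks, together with their internal order and their closed gaps, preserves both the probability and this sequence. Hence the left-to-right order of the blocks is uniform, and the next pair to be merged is uniform among all $\binom j2$ pairs.

Regard the blocks as labels. If the two nests are still distinct, then by Lem.~\ref{lem:critical} at most $P$ of these pairs make them equal. The total probability is therefore at most
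\[
\frac2q+\sum_{j>q}\frac{2P}{j(j-1)}=\frac{2+2P}q\le\frac{4P}q .
\]
\qed
\end{proof}

\textbf{Dependency sets} arise because our algorithm will express the state of a node through the states of a constant number of other nodes. Such sets are passed along edges from one layer to the next.

\begin{definition}[Dependency System]
A \textbf{dependency system} of depth $\ell$ and width $k$ on a graph $G$ consists of sets $D_j(v)\subseteq V$, for $0\le j\le\ell$ and $v\in V$, with $v\in D_j(v)$, $|D_j(v)|\le k$, and
\[
D_0(v)=\{v\},\qquad D_{j+1}(v)\subseteq\bigcup_{x\in N[v]}D_j(x)\quad(j<\ell).
\]
We put $U(v)=\bigcup_{x\in N[v]}D_\ell(x)$. A nonempty set is \textbf{local} if it is contained in $\{v\}\cup D_\ell(x)$ for some $v\in V$ and $x\in N[v]$.
\end{definition}

\begin{lemma}[Sparsity of Dependencies]\label{lem:sparse}
Let $\C$ be nowhere dense and fix $k,\ell$. There is a constant $t$ such that for every $\delta>0$, every dependency system of depth $\ell$ and width $k$ on an $n$-node graph $G\in\C$, and every $W\subseteq V$:
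\begin{enumerate}
\item[(a)] $W$ has $O(n^\delta|W|)$ local subsets.
\item[(b)] The sum of $|U(v)\cap W|$ over all $v$ with $|U(v)\cap W|>t$ is $O(n^\delta|W|)$.
\end{enumerate}
The implied constants depend only on $\C,k,\ell,\delta$.
\end{lemma}

\begin{proof}
Call a graph $H$ on $V$, constructed from the given data, \emph{thin} if $\nabla_r(H)=O(n^\delta)$ for all $r$ and $\delta>0$, with constants depending only on $\C,k,\ell,r,\delta$. By (F1), $G$ is thin. Every graph $H$ has a node order in which each node has at most $d=2\nabla_0(H)$ later neighbors. Thus $H$ can be oriented with out-degrees at most $d$, and $H[W]$ has at most $|W|(d+1)^{i-1}$ nonempty cliques of size at most $i$. For thin $H$ and constant $i$, this number is $O(n^\delta|W|)$ for every $\delta>0$.

Suppose that every node of a thin graph $H$ selects a bounded number of its neighbors. Orient $H$ as above, add an arc from each node to the neighbors it selects, and form $H^+$. By (F2), $H^+$ is thin. For every $x$ and every neighbor $v$ of $x$ in $H$, the nodes $v$, $x$ and those selected by $x$ form a clique in $H^+$, whichever way the edge $vx$ is oriented.

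\smallskip\noindent\underline{(a):}
Let $H_0=G$. Inductively, let $H_j\supseteq G$ be thin and join every $x$ to $D_j(x)\setminus\{x\}$. Let $x$ select these nodes, and put $H_{j+1}=H_j^+$. Then $\{v\}\cup D_j(x)$ is a clique of $H_{j+1}$ for all $x\in N[v]$. For $j<\ell$, this joins $v$ to $D_{j+1}(v)\setminus\{v\}$, so the induction continues. All local sets are cliques of size at most $k+1$ in the thin graph $\Gamma=H_{\ell+1}$, which proves (a).

\smallskip\noindent\underline{(b):}
Let $K_s$ be excluded from $\C$ as an $(\ell+1)$-shallow minor, and put $t=sk(\ell+1)$. We first show that a set $Y$ of $t$ nodes satisfies $Y\subseteq U(v)$ for only $O(1)$ nodes $v$.

For every such $v$ and every $y\in Y$, choose a sequence $v=x_{\ell+1},x_\ell,\dots,x_0=y$ in which consecutive nodes are equal or adjacent and $y\in D_j(x_j)$ for all $j\le\ell$. It exists by the definition of a dependency system. Let $P(v)$ be the set of nodes in these $t$ sequences. It has at most $t(\ell+2)$ elements and contains $v$, so each set occurs as $P(v)$ for $O(1)$ nodes $v$.

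If the number of nodes $v$ exceeds a sufficiently large constant, the sunflower lemma \cite{er} yields any prescribed constant number of them whose sets $P(v)$ have the same pairwise intersection $Z$. We have $Y\subseteq Z$ and $|Z|\le t(\ell+2)$. Discard the nodes $v\in Z$.

For each remaining $v$, let $B(v)$ consist of the initial parts of its sequences before they first reach $Z$. The sets $B(v)$ are pairwise disjoint, connected, and of radius at most $\ell$. If the sequence for $y$ first reaches $Z$ at $z$, then $y\in D_j(z)$ for some $j\le\ell$. One node $z$ thus accounts for at most $k(\ell+1)$ elements of $Y$, and so $B(v)$ has at least $s$ neighbors in $Z$. As $|Z|$ is bounded, the pigeonhole principle gives $s$ sets $B(v_1),\dots,B(v_s)$ with $s$ common neighbors $z_1,\dots,z_s\in Z$. The sets $B(v_i)\cup\{z_i\}$ form an $(\ell+1)$-shallow minor $K_s$, a contradiction.

Now let $X=\{v:|U(v)\cap W|>t\}$. Every $v\in X$ selects a set $Y(v)$ of $t$ nodes from $(U(v)\cap W)\setminus\{v\}$. These are neighbors of $v$ in $\Gamma$, so $Y(v)$ is a clique in the thin graph $\Gamma^+$. Hence there are $O(n^{\delta/2}|W|)$ distinct sets $Y(v)$, and by the above $|X|=O(n^{\delta/2}|W|)$. The sum in (b) is at most $|X|+2|E(\Gamma[X\cup W])|=O(n^\delta|W|)$.\qed
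\end{proof}

The last tool distributes the edges of a changing bipartite graph between its two sides. It is an asymmetric version of the layered peeling in \cite{be}, with the usual gap between two thresholds to limit the number of changes.

\begin{lemma}[Kept and Watched Edges]\label{lem:mark}
Fix $t\ge0$ and $\delta>0$, and let $a\ge1$. Let $R$ be a bipartite graph with $n^{O(1)}$ left nodes and $O(n)$ right nodes. It starts without edges and receives edge updates in batches. Assume that after every batch, for every set $W$ of right nodes,
\begin{equation}\label{eq:promise}
\sum_{v\text{ left}:\ |N_R(v)\cap W|>t}|N_R(v)\cap W|\ \le\ a|W|.
\end{equation}
Then one can deterministically mark each edge as \textbf{kept} or \textbf{watched} so that, after every batch, each left node has at most $t$ kept edges and each right node has $O(an^\delta)$ watched edges. A sequence of $T$ updates causes $O(T)$ changes of marks and takes time $O(T\log n)$.
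\end{lemma}

\begin{proof}
Let $\theta=\lceil an^\delta\rceil$. We maintain edge sets $R=R_0\supseteq R_1\supseteq\cdots$ in search trees.
\begin{itemize}
\item $R_{2i+1}$ consists of the edges of $R_{2i}$ whose left end has degree greater than $t$ in $R_{2i}$. The other edges of $R_{2i}$ are kept.
\item $R_{2i+2}$ consists of the edges of $R_{2i+1}$ whose right end is \emph{heavy} in $R_{2i+1}$. The other edges of $R_{2i+1}$ are watched. A node becomes heavy when its degree in $R_{2i+1}$ reaches $2\theta$ and stays heavy until this degree drops to $\theta$.
\end{itemize}
A node whose rule removes an edge loses all its remaining edges in the same step. Hence a left node has at most $t$ kept edges, and a right node has fewer than $2\theta$ watched edges.

Let $W_i$ be the set of right nodes with an edge in $R_{2i}$. After a batch, \eqref{eq:promise} gives $|R_{2i+1}|\le a|W_i|$, and therefore $|W_{i+1}|\le a|W_i|/\theta\le n^{-\delta}|W_i|$. Thus a constant number of levels suffices to mark all edges.

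One update of $R_{2i}$ causes at most $t+1$ updates of $R_{2i+1}$. A change of heaviness causes at most $2\theta$ updates of $R_{2i+2}$. It is charged to the at least $\theta$ updates of $R_{2i+1}$ at that node since its previous change, or since the start. The number of updates therefore grows by a constant factor per level.\qed
\end{proof}

\section{The Update Time of Expressive GNNs}\label{sec:main}

We first construct the network. It consists of independent copies, called \emph{heads}, of a random GNN with few states. This result holds for arbitrary graphs.

\begin{theorem}[Expressivity of Narrow Heads]\label{thm:heads}
Let $q=8(L+1)(2\lambda)^{2L+2}$, and let $f_0,\dots,f_L$ be independent interval hashes. For any two attributed graphs $G,G'$ with at most $n$ nodes each and any nodes $u$ of $G$ and $v$ of $G'$, the resulting $q$-state GNN satisfies:
\begin{enumerate}
\item If $c^L(u)=c^L(v)$, then $h^L(u)=h^L(v)$.
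\item If $c^L(u)\ne c^L(v)$, then $h^L(u)\ne h^L(v)$ with probability at least $1/2$.
\end{enumerate}
The same holds for the multisets of the colors $c^L$ and the readouts of $G$ and $G'$. The concatenation of $H$ independent heads therefore errs with probability at most $2^{-H}$.
\end{theorem}

\begin{proof}
By induction, $h^\ell$ is a function of $c^\ell$, which gives the first statement.

For the second, let $y^\ell$ be the argument of $f_\ell$. That is, $y^0=\alpha$, $h^\ell=f_\ell\circ y^\ell$ and $y^{\ell+1}=c^1[h^\ell]$. Consider
\[
A_\ell=c^{L-\ell}[y^\ell](u),\qquad B_\ell=c^{L-\ell}[y^\ell](v).
\]
These are nests of height $L-\ell$ whose labels are among the at most $2n$ values of $y^\ell$. They depend only on $f_0,\dots,f_{\ell-1}$, and $A_0\ne B_0$. If $A_\ell\ne B_\ell$, then by Lem.~\ref{lem:hash} the nests
\[
f_\ell(A_\ell)=c^{L-\ell}[h^\ell](u),\qquad f_\ell(B_\ell)=c^{L-\ell}[h^\ell](v)
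\]
coincide with conditional probability at most $1/(2(L+1))$. For $\ell<L$ we have $c^{L-\ell}[h^\ell]=c^{L-\ell-1}[y^{\ell+1}]$, so their inequality means $A_{\ell+1}\ne B_{\ell+1}$. For $\ell=L$ it means $h^L(u)\ne h^L(v)$. A union bound over $\ell=0,\dots,L$ proves the claim.

For readouts, replace $A_\ell$ and $B_\ell$ by the multisets of the values of $c^{L-\ell}[y^\ell]$ on $G$ and on $G'$. Paired with a common first component taken from one of them, these are nests of height at most $L+1$, and the same estimate applies.\qed
\end{proof}

Each head stores $\log_2q=O(L\log\log n)$ bits per node and layer. With so few states, one can tabulate in advance how a node reacts to every joint state of a constant number of other nodes. The next theorem shows that on nowhere dense classes these nodes can be chosen so that an event changes few tables. The first phase of its proof adapts the elimination along sparse orientations used in \cite{dkt,dt}.

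\begin{theorem}[Exact Dynamic Inference]\label{thm:inference}
Let $\C$ be nowhere dense and fix $L$. There is a constant $\beta$ such that the following holds for every $\varepsilon>0$. For every $q$-state GNN with $L$ layers, a deterministic algorithm processes any $T$ operations on a dynamic graph in $\C$ in total time
\[
O\bigl((n+T)\,n^\varepsilon q^\beta\bigr).
\]
Here, an operation is an event, a query for a state $h^L(v)$, or a query for the readout. In particular, GNNs with $o(\log n)$-bit states have update time $O(n^\varepsilon)$ for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
A \emph{gate} is a pair $b=(v,\ell)$. It has \emph{host} $v$, \emph{layer} $\ell$ and \emph{value} $h^\ell(v)$. We do not store the values. For each gate, we store a \emph{description}, which consists of a set $K(b)$ of gates of lower layers and a table $\tau_b\colon[q]^{K(b)}\to[q]$. Let $\Desc(b)$ be the smallest set of gates that contains $b$ and contains $K(b')$ whenever it contains $b'$. After each event, we ensure the following invariants.
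\begin{itemize}
\item[(I1)] Applied to the values of the gates in $K(b)$, the table $\tau_b$ gives the value of $b$.
\item[(I2)] $|K(v,\ell)|\le\kappa_\ell$, for constants $\kappa_0\le\kappa_1\le\cdots$ that depend only on $\C$.
\item[(I3)] $K(v,\ell+1)\subseteq\bigcup_{x\in N[v]}\Desc(x,\ell)$.
\end{itemize}
By (I1) and (I2), a state can be queried with $O(1)$ table lookups. In layer $0$, we take $K(v,0)=\emptyset$ and the constant table $f_0(\alpha(v))$.

Assume that the layers up to $\ell$ are maintained, and put $k=(\kappa_\ell+1)^\ell$. For $j\le\ell$, let $D_j(v)$ be the set of hosts of $\Desc(v,j)$. By (I2) and (I3), these sets form a dependency system of depth $\ell$ and width $k$. Let $t$ be the constant from Lem.~\ref{lem:sparse}. We fix a small $\delta>0$, to be chosen at the end, and construct layer $\ell+1$ in two phases.

\smallskip\noindent\underline{Phase 1: Grouping the neighbors.}
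Encode the argument of $f_{\ell+1}$ at $v$ as a vector $z(v)\in\mathbb Z^{2q}$. Its first half is the unit vector of $h^\ell(v)$, and its second half counts the states of the neighbors.

An \emph{item} is a pair $(v,S)$ of a \emph{target} $v\in V$ and a set $S$ of gates, together with a table $[q]^S\to\mathbb Z^{2q}$. Its \emph{value} is the entry at the values of the gates in $S$, and its \emph{members} are $v$ and the gates in $S$. Items are arranged in stages. Stage $0$ has an item $(v,\{(x,\ell)\})$ for every $x\in N[v]$, whose table gives the unit vector that $x$ contributes to $z(v)$.

Each item is assigned one of its members as its \emph{owner}, by a rule given below.
\begin{itemize}
\item If the owner is the target, the item is \emph{final}.
\item If the owner is a gate $b$, the item is passed to the next stage as the pair $(v,(S\setminus\{b\})\cup K(b))$. The new table is obtained by substituting $\tau_b$ for the argument $b$.
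\end{itemize}
Items that arrive in a stage with the same pair $(v,S)$ are merged into one item by adding their tables.

Give a gate of layer $j$ the weight $(\kappa_\ell+1)^j$. The total weight of $S$ is $k$ in stage $0$ and decreases with every substitution. So in stage $k$ all items have $S=\emptyset$ and are final. By (I1), substitution preserves values. Hence
\begin{equation}\label{eq:sum}
z(v)\text{ is the sum of the values of the final items with target }v.
\end{equation}
Moreover, every item $(v,S)$ satisfies $S\subseteq\Desc(x,\ell)$ for some $x\in N[v]$. Thus $v$ and the hosts of $S$ form a local set, and each local set arises from $O(1)$ items of a stage. By Lem.~\ref{lem:sparse}(a), a set $W$ of targets and gates contains all members of only $O(n^\delta|W|)$ items of a stage.

To choose the owners, fix a stage and a number $r\le k+1$. Form the bipartite graph that joins each item with exactly $r$ members, on the left, to its members, on the right. By the previous estimate, it satisfies \eqref{eq:promise} with threshold $r-1$ and $a=O(n^\delta)$. The marking of Lem.~\ref{lem:mark} gives each item at least one watched edge. The first watched member, in a fixed order, is the owner. Consequently, there is a bound $w=O(n^{2\delta})$ such that every target and every gate owns at most $w$ items over all stages. In particular, every $v$ has at most $w$ final items.

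\smallskip\noindent\underline{Phase 2: Reducing to a constant number of gates.}
Let $F_\ell(v)$ be the set of gates in the final items with target $v$. For $j=\ell,\ell-1,\dots,0$, let $R^{(j)}$ join every $v$, on the left, to the gates of layer $j$ in $F_j(v)$, on the right. Mark $R^{(j)}$ by Lem.~\ref{lem:mark} with threshold $t$, and put
\[
F_{j-1}(v)=F_j(v)\ \cup\bigcup_{(v,b)\text{ watched in }R^{(j)}}K(b).
\]
All these sets have size $O(w)$ and lie in $\bigcup_{x\in N[v]}\Desc(x,\ell)$. Their hosts thus lie in $U(v)$. A gate of layer $j$ is determined by its host, so Lem.~\ref{lem:sparse}(b) shows that $R^{(j)}$ does satisfy \eqref{eq:promise} with $a=O(n^\delta)$. After enlarging $w$ by a constant factor, every gate has at most $w$ watched edges.

Let $K(v,\ell+1)$ be the set of gates joined to $v$ by kept edges. It has at most $(\ell+1)t$ elements, and $t$ does not depend on $\delta$. This gives (I2) and (I3).

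Step $j$ adds only gates of layers below $j$. Hence every gate $b\in F_0(v)$ is either kept or watched by $v$, and in the latter case $K(b)\subseteq F_0(v)$. Any assignment of states to $K(v,\ell+1)$ therefore extends to $F_0(v)$ by applying the tables of the watched gates in increasing order of layers. Evaluate the final items of $v$ at this extension and add the results. Every item of stage $0$ contributes one unit vector in its half, so the sum is a valid argument of $f_{\ell+1}$. Its image under $f_{\ell+1}$ is the entry of $\tau_{(v,\ell+1)}$ for this assignment. If the assignment consists of the actual values, then so does its extension, and \eqref{eq:sum} yields (I1).

\smallskip\noindent\underline{Processing an event.}
We update the layers in increasing order, and within a layer the stages and steps in the order above. Each bipartite graph receives its updates as one batch, after everything that it depends on has been updated. Thus \eqref{eq:promise} holds at the end of every batch. Let $Z_\ell$ be $n+T$ plus the total number of changes of descriptions in the layers up to $\ell$. The term $n$ pays for the initialization, and $Z_0=O(n+T)$.

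In Phase 1, each item stores the contribution that it last passed on, and the number of contributions that it currently receives. A contribution is withdrawn and recomputed in three cases: the item is inserted, deleted or modified, its owner changes, or the description of its owner changes. By Lem.~\ref{lem:mark}, the number of owner changes in a stage is at most proportional to the number of insertions and deletions in that stage. The third case occurs at most $wZ_\ell$ times. Stage $0$ changes $O(n+T)$ times, and there are $O(1)$ stages. So items change $O(wZ_\ell)$ times in total.

In Phase 2, a node $v$ becomes \emph{dirty} for the current event if its final items have changed. In step $j$, we recompute $F_j(v)$ for every dirty $v$, which causes $O(w)$ updates of $R^{(j)}$. Then we also declare dirty every node that has an edge in $R^{(j)}$ whose mark has changed, or that watches a gate of layer $j$ whose description has changed. Summed over all events, one step multiplies the number of dirty nodes by $O(w)$ and adds at most $wZ_\ell$. After step $0$, we recompute the descriptions of the dirty nodes. For all other nodes, none of the data that define the description have changed. It follows that
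\[
Z_{\ell+1}=O(w^{\ell+2}Z_\ell).
\]

Every change of an item or a description is computed in time $O(wq^\beta\log n)$, where $\beta$ depends only on the constants $\kappa_j$ and on $L$. The total time is therefore
\[
O\bigl((n+T)\,w^{(L+2)^2}q^\beta\log n\bigr).
\]
Choosing $\delta<\varepsilon/(2(L+2)^2)$ gives the claimed bound.

\smallskip\noindent\underline{Readout.}
Run Phase 1 once more with a single additional target $\star$ and the initial items $(\star,\{(x,L)\})$ for $x\in V$. The hosts of every nonempty set $S$ again form a local set, so the same analysis applies. A query adds the values of the at most $w$ final items.\qed
\end{proof}

We now turn to the lower bound. It follows the scheme of reductions from Orthogonal Vectors to dynamic problems \cite{avw} and uses the parity gadget of \cite{cfi}. In the instances that we construct, the two queried nodes either differ after few rounds or agree in all rounds. Hence the bound also applies to message-passing networks that use more layers than necessary.

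\begin{theorem}[Lower Bound]\label{thm:lower}
Assume SETH. Let $\C$ be closed under subgraphs and contain the $\rho$-subdivision of every graph, and let $L\ge2\rho+3$. Then the dynamic $L$-round test on $\C$ does not have update time $O(n^{1-\varepsilon})$ for any $\varepsilon>0$. This holds for unattributed graphs with $O(n)$ edges, even if the queried nodes are promised either to differ after $2\rho+3$ rounds or to agree in all rounds.
\end{theorem}

\begin{proof}
Suppose that $T$ operations take time $O(n^C+Tn^{1-\varepsilon})$, where we may assume $C\ge1$ and $\varepsilon\le1$. Let $A,B$ be an instance of Orthogonal Vectors of size $M$ and dimension $d=\lceil\gamma\log_2M\rceil$. Split $A$ into $O(M/M_0)$ groups of size at most $M_0=\lfloor M^{1/C}\rfloor$. Split the coordinates into $k$ blocks of length at most $(\varepsilon/2)\log_2M_0$, where $k=O(\gamma C/\varepsilon)$ is bounded by a constant. Write $a_i$ for the $i$-th block of a vector $a$.

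For a group $A'$, consider the following graph.
\begin{itemize}
\item There are two roots $r^0$ and $r^1$.
\item For each block $i$ and each bit pattern $p$ on it, there is a \emph{switch} with two nodes $s^0_{i,p}$ and $s^1_{i,p}$. The switch is \emph{on} if an additional leaf is attached to $s^1_{i,p}$, and \emph{off} otherwise.
\item For each $a\in A'$ and $z\in\{0,1\}^k$, there is a node $u_{a,z}$. It is adjacent to $s^{z_i}_{i,a_i}$ for all $i\in[k]$ and to $r^j$, where $j$ is the parity of $z$.
\end{itemize}
We build its $\rho$-subdivision, leaving the nodes of unused leaf paths isolated. The dynamic graph lies in $\C$ and has $O(M_0)$ nodes and linearly many edges. For each $b\in B$, we turn on exactly the switches $(i,p)$ with $\langle p,b_i\rangle=0$, using $O(M_0^{\varepsilon/2})$ events, and query the two roots. Note that $\langle a,b\rangle=0$ if and only if all $k$ switches $(i,a_i)$ are on.

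\smallskip\noindent\underline{Some $a\in A'$ is orthogonal to $b$:}
Let
\[
\Psi_j=\sum_{a\in A'}\ \sum_{z\text{ of parity }j}\ \prod_{i=1}^k\deg\bigl(s^{z_i}_{i,a_i}\bigr).
\]
In the tree of non-backtracking walks from $r^j$, this is the sum, over the nodes at depth $\rho+1$, of the product of the degrees of their descendants at depth $2\rho+2$. So $\Psi_j$ is determined by $c^{2\rho+3}(r^j)$. The difference $\deg(s^0_{i,p})-\deg(s^1_{i,p})$ is $-1$ if the switch is on and $0$ otherwise. Therefore,
\begin{align*}
\Psi_0-\Psi_1&=\sum_{a\in A'}\prod_{i=1}^k\bigl(\deg(s^0_{i,a_i})-\deg(s^1_{i,a_i})\bigr)\\
&=(-1)^k\,|\{a\in A':\langle a,b\rangle=0\}|\ne0,
\end{align*}
and the roots differ after $2\rho+3$ rounds.

\smallskip\noindent\underline{No $a\in A'$ is orthogonal to $b$:}
We give an equitable partition of the unsubdivided graph. The two roots form one class, and so do the two nodes of each switch that is off. The nodes of the switches that are on, and their leaves, are singletons. For each $a$, the nodes $u_{a,z}$ are grouped by the restriction of $z$ to the blocks $i$ whose switch $(i,a_i)$ is on.

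Each class of the last kind has at least one free coordinate. Thus each root is adjacent to exactly half of it, and so is each node of a switch $(i,a_i)$ that is off. Conversely, all nodes of this class have one neighbor among the roots, one in each of these switches, and the same singleton neighbors. So the partition is equitable.

No edge lies within a class. We may therefore extend the partition to the subdivision by grouping the inner nodes by the classes of the two ends of their path and by their position on it. The unused isolated nodes form one further class. The extension is equitable, so the roots agree in all rounds.

\smallskip
Each group takes time
\[
O\bigl(M_0^C+(M_0+MM_0^{\varepsilon/2})M_0^{1-\varepsilon}\bigr)=O\bigl(MM_0^{1-\varepsilon/2}\bigr).
\]
With a majority vote over $O(\log M)$ independent runs, all answers are correct with high probability. Up to logarithmic factors, Orthogonal Vectors is thus solved in time $M^{2-\varepsilon/(2C)}$. The exponent does not depend on $\gamma$, which contradicts (F4).\qed
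\end{proof}

Together, the three theorems give our main result.

\begin{theorem}[Dichotomy for the Dynamic 1-WL Test]\label{thm:dichotomy}
Let $\C$ be a graph class that is closed under subgraphs.
\begin{enumerate}
\item If $\C$ is nowhere dense, then for all $L$ and $\varepsilon>0$, the dynamic $L$-round test on $\C$ has update time $O(n^\varepsilon)$. This is achieved by maintaining the node embeddings and the readouts of an $L$-layer GNN with $O(\log n)$ independent heads. The error probability per query can be made $n^{-\sigma}$ for any constant $\sigma$.
\item Otherwise, assuming SETH, there is an $L_0$ such that for all $L\ge L_0$ and $\varepsilon>0$, the dynamic $L$-round test on $\C$ does not have update time $O(n^{1-\varepsilon})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first statement, take $\lceil\sigma\log_2n\rceil$ heads from Thm.~\ref{thm:heads}, and maintain each of them separately by Thm.~\ref{thm:inference} with exponent $\varepsilon/2$. Since $q=(\log n)^{O(L)}$, the factor $q^\beta$ is polylogarithmic. The position of an argument of an interval hash is sampled on first use and stored in a trie, so each evaluation of an $f_\ell$ takes polylogarithmic time as well. A query compares the states of the two nodes in all heads. The second statement follows from (F3) and Thm.~\ref{thm:lower}.\qed
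\end{proof}

The heads must be maintained separately, since their concatenation has too many states for Thm.~\ref{thm:inference}. The restriction to few states in that theorem cannot be removed.

\begin{proposition}[Optimality of the State Size]\label{prop:width}
Assume SETH. For all $\varepsilon>0$ and $C\ge1$, there is a family of two-layer ReLU networks with sum aggregation and $O(\log n)$-bit states for which $T$ events and state queries cannot be processed in time $O(n^C+Tn^{1-\varepsilon})$, even if the graph is a star.
\end{proposition}

\begin{proof}
Assume $\varepsilon\le1$, and split $A$ into groups of size $M_0$ as in the proof of Thm.~\ref{thm:lower}. Then $d=O(\log M_0)$. The leaves of a star carry the vectors of a group as attributes, and the center carries $b\in B$. The first layer maps the attribute $x$ of a node and the sum $y$ of the attributes of its neighbors to the bit
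\[
\mathrm{ReLU}\Bigl(1-\sum_{i=1}^d\mathrm{ReLU}(x_i+y_i-1)\Bigr).
\]
At a leaf, this bit indicates orthogonality to $b$. The second layer adds the bits of the neighbors and clips the sum at $1$. One attribute change and one query at the center per vector $b$ solve Orthogonal Vectors in time $M^{2-\varepsilon/C}$, up to logarithmic factors. For large $\gamma$, this contradicts (F4).\qed
\end{proof}

Finally, we determine the update time on general graphs for every depth. For two rounds, we use the Online Matrix-Vector (OMv) conjecture. It implies that, even after polynomial preprocessing of a Boolean $M\times M$ matrix, its products with $M$ vectors that arrive one at a time cannot be computed in randomized time $O(M^{3-\eta})$ for any $\eta>0$ \cite{hkns}.

\begin{proposition}[Update Time by Depth]\label{prop:depth}
On unattributed graphs with at most $m\ge n$ edges, the dynamic $L$-round test has update time $O(\log n)$ for $L=1$, $O(\sqrt m\log n)$ for $L=2$, and $O(m\log n)$ for fixed $L\ge3$. The exponent of $m$ is optimal for $L=2$ under the OMv conjecture and for $L\ge3$ under SETH.
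\end{proposition}

\begin{proof}
For $L=1$, we store the degrees. For $L\ge3$, we recompute the colors at each query, and the lower bound is Thm.~\ref{thm:lower} with $\rho=0$.

For $L=2$, the color of $v$ corresponds to the multiset of the degrees of its neighbors. Draw independent uniform weights $\omega(0),\dots,\omega(n)\in[n^3]$ and use the fingerprint $\sum_{x\in N(v)}\omega(\deg x)$. Distinct multisets collide with probability at most $n^{-3}$. We store the fingerprints of the $O(\sqrt m)$ nodes of degree above $\sqrt m$. An event changes two degrees, so each stored fingerprint is corrected with $O(1)$ adjacency tests. Any other fingerprint is computed directly when its node is queried or crosses the threshold.

For the lower bound, let $X$ be a Boolean $M\times M$ matrix. Create a switch $s^0_j,s^1_j$ for each column and nodes $r^0_i,r^1_i$ for each row. Join $r^z_i$ to $s^z_j$ for $z\in\{0,1\}$ whenever $X_{ij}=1$. Given a vector $b$, attach a leaf to $s^1_j$ exactly if $b_j=1$.

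If $(Xb)_i=0$, the neighbors of $r^0_i$ and of $r^1_i$ have the same multiset of degrees. Otherwise, the sums of these degrees differ. Thus $O(M)$ operations compute $Xb$. Since $m=O(M^2)$, update time $O(m^{1/2-\varepsilon})$ would process $M$ vectors in time $O(M^{3-2\varepsilon})$, apart from the additive term $O(n^C)$ of Def.~\ref{def:problem}.

To absorb this term, cut $X$ into square blocks of side $M_0=\lfloor M^{1/C}\rfloor$, where $C\ge1$, and use one data structure per block. For $\varepsilon\le1/2$, the total time is $O((M/M_0)^2(M_0^C+MM_0^{2-2\varepsilon}))=O(M^{3-2\varepsilon/C})$, contradicting the conjecture.\qed
\end{proof}

\section{Discussion and Conclusion}\label{sec:concl}

We determined when the expressive power of fixed-depth message passing can be sustained at a small cost per event. Among subgraph-closed classes, and assuming SETH, the update time is $O(n^\varepsilon)$ at every depth if the class is nowhere dense, and nearly linear from some depth on if it is not. On general graphs, three rounds already make recomputation essentially optimal in terms of the number of edges.

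The proofs also identify the architectural property that permits fast updates. A network whose layers mix $\Theta(\log n)$ bits can be hard to maintain on a star. A network that splits its state into independent heads of $O(L\log\log n)$ bits is still as expressive as $L$ rounds of 1-WL, and it can be maintained on every nowhere dense class. The heads may be combined by an arbitrary function after the last layer.

Our time bounds are amortized, and their constants grow rapidly with $L$, $1/\varepsilon$ and the class. The heads in Thm.~\ref{thm:heads} are random maps, and we make no claim about learning them. Future work may ask whether polylogarithmic update time is possible on planar graphs, whether the heads can be chosen deterministically, and what happens on such graphs when the depth grows with $n$.

\end{document}
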